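# Exact Decomposition of All Generalized Submodular Base Polytopes with Nearly Quadratically Many Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to write a point of a generalized submodular base polytope (GSBP) in $\mathbb R^n$ exactly as a convex combination of extreme points. Saha (2020) does this in time $O(n^{c+2}T(f))$ when the polytope is partition-respecting and $c$-symmetric, where $T(f)$ is the cost of one evaluation of the submodular function. Without structural assumptions, the best strongly polynomial bound known to us is $O(n^5T(f)+n^6)$. We give a deterministic, strongly polynomial algorithm that decomposes every point of every GSBP into at most $n$ extreme points in time
$$O(n^2\log n\cdot T(f)+n^4\log n).$$
Fast matrix multiplication lowers the second term to $O(n^{3.38})$. For a class containing all partition-respecting GSBPs with positive weights, a second algorithm needs no symmetry, decomposes in time $O(n^2T(f)+n^2)$, and samples in time $O(nT(f)+n\log n)$.

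## 1. Introduction

An online learner that chooses among rankings, schedules or spanning trees usually stores a point in the convex hull of its actions (Koolen et al., 2010; Suehiro et al., 2012). To act, it must turn that point into a distribution over actions. For a base polytope, Carathéodory's theorem says that $n$ actions suffice. This paper concerns the cost of finding them.

**Related Works.** Quadratic-time decompositions are known for the permutahedron (Yasutake et al., 2011), for cardinality-based functions (Suehiro et al., 2012) and for the single machine scheduling polytope (Hoeksma et al., 2016). Saha (2020) introduced GSBPs as a common setting for these cases. Theorem 20 of that paper gives time $O(n^{c+2}T(f))$ for GSBPs that are both *partition-respecting* and *$c$-symmetric*. This is $O(n^3T(f))$ under circular symmetry and $O(n^2T(f))$ under reflexive symmetry.

For arbitrary submodular functions, the ellipsoid method gives a polynomial-time decomposition (Grötschel et al., 1988). The best explicit strongly polynomial bound we know is $O(n^5T(f)+n^6)$, obtained from combinatorial submodular minimization (Orlin, 2009; Suehiro et al., 2012).

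Minimization has since become much faster through cutting planes (Lee et al., 2015; Dadush et al., 2021; Jiang, 2023), and Ene and Nguyen (2026) need only $O(n^2\log n)$ evaluations. These algorithms return a minimizing set, and so decide membership, but they do not return an exact decomposition. Dadush et al. (2022) obtain exact dual solutions from oracles at a cost depending on a condition number of the constraints. In our problem those constraints would come from the extreme points, whose entries are arbitrary.

This leaves a question: *can every GSBP be decomposed exactly with nearly the number of evaluations needed in the symmetric cases?*

**Contributions.** We answer it affirmatively.

1. **Balanced orders (Sec. 4).** We introduce orders whose prefixes are approximate minimum cuts for the slack of the given point, and find one with $O(n^2\log n)$ evaluations (Thm. 5).
2. **Decomposition of every GSBP (Sec. 5).** A balanced order gives coordinates in which the problem is well conditioned, however close the point is to the boundary. This yields our main result (Thm. 7).
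3. **Ordered GSBPs (Sec. 6).** A weaker property than partition-respecting already allows an elementary algorithm with $n^2$ evaluations (Thm. 9).

| Result | Assumptions | Decomposition time |
|---|---|---|
| Saha (2020) | partition-respecting, $c$-symmetric | $O(n^{c+2}T(f))$ |
| Orlin (2009); Suehiro et al. (2012) | none | $O(n^5T(f)+n^6)$ |
| **Thm. 7** | none | $O(n^2\log n\cdot T(f)+n^{\omega+1}\log n)$ |
| **Thm. 9** | ordered | $O(n^2T(f)+n^2)$ |

Several ingredients come from earlier work. The cutting routine is that of Vaidya (1996) and Anstreicher (1997). Contracting elements that no set of small value separates goes back to Iwata et al. (2001). Keeping cutting-plane progress across such reductions is central to Jiang (2023) and Ene and Nguyen (2026). The peeling step in Sec. 6 follows Hoeksma et al. (2016) and Saha (2020). What is new is the construction of balanced orders, their use in Lemma 6, and the symmetry-free lifting in Thm. 9.

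**Organization.** Sec. 2 states the problem and Sec. 3 describes the cutting routine. Secs. 4 and 5 give the two steps of the main algorithm. Sec. 6 treats ordered GSBPs, and Sec. 7 concludes. Complete proofs are in the appendices.

## 2. Preliminaries and Problem Statement

**Notations.** Let $n\ge2$ and $[n]=\{1,\dots,n\}$. We write $\mathbf 1_S$ for the indicator vector of $S$, $\mathbf 1_j$ for a unit vector, and $\mathbf 1$ for the all-ones vector. Put $v(S)=\sum_{i\in S}v_i$ and $\|h\|_H=(h^\top Hh)^{1/2}$.

An *order* $\pi=(\pi_1,\dots,\pi_n)$ of $[n]$ has prefixes $\pi[k]=\{\pi_1,\dots,\pi_k\}$. A set *separates* two elements if it contains exactly one of them. Fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations.

**Definition 1 (GSBP; Saha, 2020).** Let $f:2^{[n]}\to\mathbb R$ be submodular with $f(\emptyset)=0$, and let $w\in\mathbb R^n$ have nonzero entries. Then
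$$B(f,w)=\Big\{x:\ \sum_{i\in S}w_ix_i\le f(S)\ \ \forall S\subseteq[n],\quad \sum_{i\in[n]}w_ix_i=f([n])\Big\}.$$

By the greedy theorem of Edmonds (1970), its extreme points are exactly the vectors $e^\pi$ given by
$$e^\pi_{\pi_k}=\frac{f(\pi[k])-f(\pi[k-1])}{w_{\pi_k}}.$$

### 2.1. Problem Statement

Given $w$, a point $x\in B(f,w)$ and an evaluation oracle for $f$, we want at most $n$ extreme points and convex weights that combine them to $x$. We count evaluations, each costing $T(f)$ including the writing of its argument, and operations ($+,-,\times,\div$ and comparisons). Samplers may draw uniform numbers from $[0,1]$.

### 2.2. The Slack Function

Define $g(S)=f(S)-\sum_{i\in S}w_ix_i$. This function is submodular and nonnegative, with $g(\emptyset)=g([n])=0$. In particular,
$$\max\{g(X\cup Y),\,g(X\cap Y)\}\le g(X)+g(Y).\tag{1}$$
Its *greedy vectors* are given by $v^\pi_{\pi_k}=g(\pi[k])-g(\pi[k-1])$. The greedy theorem and summation by parts give, for all $U\subseteq[n]$ and $c\in\mathbb R^n$,
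$$v^\pi(U)\le g(U),\qquad v^\pi\cdot c=\sum_{k<n}g(\pi[k])\,(c_{\pi_k}-c_{\pi_{k+1}}).\tag{2}$$
Since $v^\pi_i=w_i(e^\pi_i-x_i)$, decomposing $x$ means writing $0$ as a convex combination of greedy vectors.

## 3. A Volumetric Cutting Routine

Both steps use Vaidya's method through the following interface. The method is known, but we prove this form of it in Appendix A for completeness. Throughout, $\varepsilon=10^{-12}$.

In dimension $d$, with $1\le d\le n$, the routine keeps a system of inequalities $a_i\cdot y\le b_i$ defining a polytope $P$. It also keeps a point $z$ with positive slacks $s_i=b_i-a_i\cdot z$. Put
$$H=\sum_i\frac{a_ia_i^\top}{s_i^2},\qquad G=H^{-1},\qquad E=\{h:\|h\|_H\le1\},\qquad \rho=6d/\varepsilon.$$
It starts from $z=0$ and the *initial inequalities* $\pm y_j\le1$.

For $a\ne0$, a call $\mathrm{Cut}(a)$ adds one inequality $a\cdot y\le b$ with $b\ge\max_{y\in z+E}a\cdot y$. It may then delete inequalities and move $z$. The call is *$\delta$-deep* if $\max_{y\in z+E}a\cdot y\ge\delta\|a\|_2$ when it is made.

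**Lemma 2 (Cutting routine).** *There is a deterministic implementation such that, initially and after each call, the system has at most $d/\varepsilon$ inequalities and:*

- *(a) $P\subseteq z+\rho E$;*
- *(b) $a_i^\top Ga_i\ge\varepsilon s_i^2$ for every $i$;*
- *(c) positive numbers $\lambda_i$ with $\sum_i\lambda_ia_i=0$ are available.*

*If all calls are $\delta$-deep for some $\delta\ge n^{-O(1)}$, there can be only $O(d\log n)$ of them, and they cost $O(n^{\omega+1}\log n)$ operations in total. For rational vectors $a$, all numbers have size polynomial in $n$ and the sizes of those vectors.*

## 4. Finding a Balanced Order

### 4.1. Balanced Orders

**Definition 3 (Balanced order).** For $\beta\ge1$, an order $\pi$ is *$\beta$-balanced* if, for every $k<n$ and every set $U$ separating $\pi_k$ and $\pi_{k+1}$,
$$g(\pi[k])\le\beta\,g(U).$$

**Example 1.** Let $g$ be the cut function of a weighted star. Listing the leaves by increasing weight, followed by the center, gives an $n$-balanced order, however widely the weights vary.

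### 4.2. Algorithm for Finding a Balanced Order

We need query points whose coordinates are well separated.

**Lemma 4 (Spreading coordinates).** *There is a number $\gamma\in(0,1]$, depending only on $n$ and with $\gamma\ge n^{-O(1)}$, such that the following holds for $d=n$. Suppose $G_{jj}\le1$ for all $j$, and $R\subseteq[n]$ satisfies*
$$G_{ii}-2G_{ij}+G_{jj}\ge1/(4\rho^2)\quad\text{for all distinct }i,j\in R.$$
*Then $O(n^2\log^2n)$ operations suffice to find $c\in z+E$ with $|c_i-c_j|\ge\gamma$ for all distinct $i,j\in R$.*

Algorithm 1 partitions $[n]$ into clusters, each with a representative. Merging two clusters only discards a representative, so the cutting routine stays in $\mathbb R^n$ and is never restarted.

**Algorithm 1: Balanced order**

**init:** Start the routine with $d=n$. Make every element a cluster and set $M=\infty$.

**repeat:**

1. While some $G_{jj}>1$, call $\mathrm{Cut}(\pm\mathbf 1_j)$, with the sign chosen so that $\pm z_j\ge0$.
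2. While distinct representatives $i,j$ satisfy $G_{ii}-2G_{ij}+G_{jj}<1/(4\rho^2)$, merge their clusters and keep one of them as representative. If one cluster remains, stop.
3. Apply Lemma 4 to the representatives. List the clusters $C_1,\dots,C_m$ so that their representatives satisfy $c_{i_1}>\dots>c_{i_m}$. Evaluate $q_k=g(C_1\cup\dots\cup C_k)$ for $k<m$.
4. If $\max_kq_k<M$, set $M=\max_kq_k$ and *record* the ordered partition $(C_1,\dots,C_m)$. If $M=0$, stop.
5. Call $\mathrm{Cut}(a)$ with $a=\sum_{k<m}q_k(\mathbf 1_{i_k}-\mathbf 1_{i_{k+1}})$.

**output:** The elements sorted by the position of their cluster in the last record. Ties are broken by the preceding record, then by the one before it, and so on.

**Theorem 5 (Correctness and running time of Algorithm 1).** *Algorithm 1 uses $O(n^2\log n)$ evaluations and $O(n^{\omega+1}\log n)$ operations. If it makes $L$ records, its output is $\beta$-balanced for $\beta=2L/\gamma\le n^{O(1)}$.*

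The reason is as follows. If two elements become joined when the record value is $M$, every set separating them has value above $\gamma M$. If they are adjacent in the output, the prefix between them is built by unions and intersections from at most $2L$ recorded sets of value at most $M$. Appendix B gives the proof.

## 5. Decomposition into Few Extreme Points and Efficient Sampling

### 5.1. Coordinates from a Balanced Order

Relabel the elements so that $(1,\dots,n)$ is $\beta$-balanced. Put
$$p_k=g([k]),\qquad J=\{k\in[n]:p_k>0\},\qquad d=|J|\le n-1.$$
If $d=0$, then $x$ is the extreme point of this order. Assume $d\ge1$.

Cutting the sequence $1,\dots,n$ after each $k\notin J$ divides it into *blocks*. For $y\in\mathbb R^J$, let
$$c(y)=\sum_{k\in J}\frac{y_k}{p_k}\mathbf 1_{[k]}.$$
Let $\pi(y)$ be the order that keeps the blocks in place and sorts each block by nonincreasing $c(y)$. Define $a(y)\in\mathbb R^J$ by
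$$a(y)_k=v^{\pi(y)}([k])/p_k.$$
Computing $a(y)$ takes at most $n$ evaluations.

The entries of $a(y)$ can be negative and arbitrarily large in absolute value. Even so, a small shift of the query always produces a vector at a good angle to it.

**Lemma 6 (Angle bound).** *Let $0\ne u\in\mathbb R^J$, $\theta=\|u\|_\infty/(3d\beta)$ and $a=a(u+\theta\mathbf 1)$. Then $a\ne0$ and $a\cdot u\ge\theta\|a\|_1$.*

### 5.2. Algorithm for Decomposition into Extreme Points

**Algorithm 2: Exact decomposition**

**init:** Run Algorithm 1 and relabel as above. If $d=0$, return $x$. Otherwise start a new copy of the routine in $\mathbb R^J$.

**while** an initial inequality, say on coordinate $j$, remains in the system:

1. If $|z_j|\ge1/2$, set $u=z$. Otherwise set $u=z\pm\varepsilon\,G\mathbf 1_j/(2G_{jj})$, with the sign chosen so that $\pm z_j\ge0$.
2. Set $y=u+\theta\mathbf 1$ as in Lemma 6. Call $\mathrm{Cut}(a(y))$ and store $\pi(y)$ with the new inequality.

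**output:** Give the orders of the remaining inequalities the weights of Lemma 2(c), normalized to sum to one. Reduce the support to at most $d+1$ by Gaussian elimination.

**Theorem 7 (Decomposition of every GSBP).** *For every GSBP $B(f,w)$ and every $x\in B(f,w)$, Algorithm 2 writes $x$ exactly as a convex combination of at most $n$ extreme points. It is deterministic and uses*
$$O(n^2\log n)\ \text{evaluations}\qquad\text{and}\qquad O(n^{\omega+1}\log n)\ \text{operations}.$$
*For rational data all intermediate numbers have polynomial size, so the algorithm is strongly polynomial. Afterwards, each independent sample of an extreme point with mean $x$ costs $O(n)$ operations and no evaluations.*

Lemma 6 makes every call $n^{-O(1)}$-deep, so the loop ends after $O(n\log n)$ calls. At that point every normal in the system comes from an extreme point, and the positive dependence among the normals is the decomposition. Appendix C gives the proof.

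## 6. Ordered GSBPs

**Definition 8 (Ordered GSBP).** $B(f,w)$ is *ordered* if $w>0$ and $e^\pi_{\pi_1}\ge\dots\ge e^\pi_{\pi_n}$ for every order $\pi$.

This monotonicity condition appears in Proposition 9 of Saha (2020). Every partition-respecting GSBP with positive weights is ordered, as one sees by applying condition (5) of that paper to partitions into singletons.

**Example 2.** Let $w>0$ and $f(S)=\phi(w(S))$, with $\phi$ concave and $\phi(0)=0$. The coordinates of $e^\pi$ are slopes of consecutive chords of $\phi$, so the GSBP is ordered. It need not be partition-respecting, since that property requires the average of the $e^\pi$ to have equal coordinates. For $w=(1,2)$ and $\phi(t)=\min\{t,1\}$, this average is $(1/2,1/4)$.

**Theorem 9 (Decomposition of ordered GSBPs).** *Every point $x$ of an ordered GSBP can be decomposed into at most $n$ extreme points with at most $n^2$ evaluations and $O(n^2)$ operations. Without preprocessing, an extreme point with mean $x$ can be sampled with at most $3n$ evaluations and $O(n\log n)$ operations.*

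For positive weights, this removes the symmetry hypothesis from Theorem 20 of Saha (2020) and replaces the exponent $c+2$ by $2$. Appendix D gives the proof.

## 7. Conclusion and Future Works

Every GSBP can be decomposed exactly with $O(n^2\log n)$ evaluations in strongly polynomial time. This equals the evaluation bound of Ene and Nguyen (2026) for minimization. For ordered GSBPs the logarithm and the matrix computations can both be dropped.

**Future Works.** We do not claim that the evaluation bounds are optimal. It is natural to ask whether the arithmetic in Thm. 7 can be made nearly cubic. Its constants were chosen for ease of proof, and a practical version would need much smaller ones.

# Supplementary

## Appendix A. Supplement to Section 3

**Proof of Lemma 2.** Consider a system whose normals span $\mathbb R^d$, and a point $y$ with positive slacks. Define the following functions of $y$:
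$$u_i=\frac{a_i}{b_i-a_i\cdot y},\qquad H=\sum_iu_iu_i^\top,\qquad \sigma_i=u_i^\top H^{-1}u_i,$$
$$Q=\sum_i\sigma_iu_iu_i^\top,\qquad V=\tfrac12\log\det H.$$
We call $\sigma_i$ the *score* of inequality $i$. We use these standard facts about the volumetric barrier $V$ (Vaidya, 1996; Anstreicher, 1997):
$$0<\sigma_i\le1,\qquad \sum_i\sigma_i=d,\qquad \nabla V=\sum_i\sigma_iu_i,\qquad Q\preceq\nabla^2V\preceq3Q.$$
Put $\mu=\min_i\sigma_i$, $\nu=\min\{\mu,\varepsilon\}$ and $r=\|\nabla V\|_{Q^{-1}}$. Then $\mu H\preceq Q\preceq H$.

The routine maintains $r(z)\le\nu(z)$. Initially $r=0$, all scores equal $1/2$, and $\min V\ge0$.

*Recentering.* Suppose $r\le1000\nu$ at $y$. In this step, $r,\nu,\mu,H,Q$ without arguments refer to $y$. Let $D$ be the $Q$-ball of radius $10^4\nu$ about $y$. For $y+h\in D$,
$$|u_i\cdot h|\le\|h\|_H\le10^4\nu/\sqrt\mu\le10^{-2}.$$
So on $D$ every slack stays within one percent of its value at $y$. The scores and the matrices $H(\cdot),Q(\cdot)$ therefore stay within a factor $2$, and $Q/2\preceq\nabla^2V\preceq6Q$ on $D$.

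Consequently $V(y+h)\ge V(y)-r\|h\|_Q+\|h\|_Q^2/4$ on $D$, which exceeds $V(y)$ on the boundary of $D$. The convex function $V$ thus has a global minimizer $y^*\in D$. Strong convexity gives $\|y^*-y\|_Q\le2r$ and
$$V(y)-\min V\le r^2\le\varepsilon.\tag{3}$$

Starting at $y$, iterate $y'\leftarrow y'-Q^{-1}\nabla V(y')/6$. By the Hessian bounds, each step multiplies the $Q$-distance to $y^*$ by at most $11/12$, so the iterates stay in $D$. After $O(1)$ steps this distance is at most $\nu/40$. Round the result to a dyadic point $z$, moving it by at most another $\nu/40$. Then
$$r(z)\le\sqrt2\cdot6\cdot\nu/20\le\nu/2\le\nu(z).$$

*Changing one inequality.* Compare, at the same point, a system and an enlargement of it by one inequality with scaled normal $u$. Mark quantities of the larger system by $+$, and let $\tau=u^\top H^{-1}u$.

Then $V^+=V+\frac12\log(1+\tau)$, and the extra inequality has score $\tau/(1+\tau)$. The Sherman–Morrison formula gives $\sigma_i^+=\sigma_i-\zeta_i$, where
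$$\zeta_i=\frac{(u_i^\top H^{-1}u)^2}{1+\tau}\le\frac{\tau\sigma_i}{1+\tau},\qquad \sum_i\zeta_i\le\tau.$$
Hence $\nabla V^+-\nabla V=\frac{\tau}{1+\tau}u-\sum_i\zeta_iu_i$. By Cauchy–Schwarz,
$$\Big\|\sum_i\zeta_iu_i\Big\|_{Q^{-1}}^2\le\sum_i\zeta_i^2/\sigma_i\le\tau^2.$$
Also $uu^\top\preceq\tau H\preceq(\tau/\mu)Q$. Therefore
$$\|\nabla V^+-\nabla V\|_{Q^{-1}}\le\tau\Big(1+\sqrt{\tau/\mu}\Big),\qquad \frac Q{1+\tau}\preceq Q^+\preceq\Big(1+\frac{\tau^2}{\mu}\Big)Q.\tag{4}$$

*Addition.* A call $\mathrm{Cut}(a)$ begins with $\mu\ge\varepsilon$ and $r\le\varepsilon$. Choose $s=2^k\|a\|_\infty$, with $k$ an integer, so that $\tau=a^\top Ga/s^2$ lies in $[16\varepsilon,64\varepsilon]$. Add the inequality with $b=a\cdot z+s$. Since $\tau\le1$, we have $b\ge\max_{y\in z+E}a\cdot y$.

By (4), $r^+\le577\varepsilon\sqrt{1+\tau}$, while $\nu^+\ge\varepsilon/(1+\tau)$. So $r^+\le1000\nu^+$, and we recenter. By (3), $\min V$ increases by at least $\frac12\log(1+16\varepsilon)-\varepsilon\ge6\varepsilon$.

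*Deletion.* Next, while the smallest score $m$ is below $\varepsilon$, delete its inequality and recenter. As $m<1$, the remaining normals still span $\mathbb R^d$.

To justify the recentering, apply (4) with the current system as the larger one. Here $r^+\le m$, $\tau=m/(1-m)\le2m$ and $\mu\ge m$. Thus $Q^+\preceq4Q$ and
$$r\le2m+2m(1+\sqrt2)\le7m\le1000\nu.$$
By (3), $\min V$ decreases by at most $\tau/2+\varepsilon\le2\varepsilon$.

When the call ends, all scores are at least $\varepsilon$. This is (b). Since the scores sum to $d$, at most $d/\varepsilon$ inequalities remain.

*Properties (c) and (a).* At $z$, let $h=Q^{-1}\nabla V$. Then $|u_i\cdot h|\le r/\sqrt\varepsilon\le1/2$. The numbers $\kappa_i=\sigma_i(1-u_i\cdot h)$ lie in $[\sigma_i/2,3\sigma_i/2]$, and
$$\sum_i\kappa_iu_i=\nabla V-Qh=0.$$
This proves (c) with $\lambda_i=\kappa_i/s_i$.

For $y\in P$, put $\xi_i=u_i\cdot(y-z)\le1$. Since $\sum_i\kappa_i\xi_i=0$,
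$$\frac\varepsilon2\|\xi\|_1\le\sum_i\kappa_i|\xi_i|=2\sum_{i:\,\xi_i>0}\kappa_i\xi_i\le3d.$$
Thus $\|y-z\|_H=\|\xi\|_2\le\rho$, which is (a).

*Number of calls.* We may assume $\delta\le1$. After $N$ calls there have been at most $N+2d$ deletions, so $\min V\ge4\varepsilon(N-d)$. If the calls are $\delta$-deep, every inequality has $b_i\ge\delta\|a_i\|_2$. Then $0$ is interior to $P$ and
$$\min V\le V(0)\le\frac d2\log\frac d{\varepsilon\delta^2}.$$
Hence $N=O(d\log n)$.

*Cost and sizes.* There are $O(n\log n)$ additions and deletions. Each one, with its recentering, changes $H$ by at most a constant factor, lowers $\nu$ by at most a constant factor, and moves $z$ by at most $1$ in the $H$-norm. So $\|H\|$, $\|G\|$, $1/\nu$ and $\|z\|$ never exceed $2^{O(n\log n)}$.

It follows that $|k|=O(n\log n)$ in each addition, and that $O(n\log n)$ bits per coordinate suffice when rounding $z$. Finding $k$ by doubling or halving, and rounding by bisection, cost $O(n^2\log n)$ operations per step. The linear algebra costs $O(n^\omega)$ per step. The stored data $a_i,b_i,z$ have polynomial size, and each step performs only $O(1)$ rounds of matrix computations on them before rounding again. ∎

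## Appendix B. Supplement to Section 4

**Proof of Lemma 4.** For a pair $p=\{i,j\}\subseteq R$, write $|h|_p=|h_i-h_j|$. Put $\eta=1/(8\rho^2)$.

Each column of $G$ lies in $E$, because $\|G\mathbf 1_j\|_H^2=G_{jj}\le1$. By hypothesis, column $i$ or column $j$ has $|\cdot|_p\ge\eta$. Assign $p$ to such a column and give it mass $m_p=1$. We combine the vectors two at a time, maintaining that each pair $p$ is assigned to a vector $h\in E$ with
$$|h|_p\ge\eta\,m_p^{-4}.\tag{5}$$

To combine $h$ and $h'$, put $h(t)=(1-t)h+th'$. Let $W$ be the total mass of the pairs assigned to them. For each such pair, let $t_p$ minimize $|h(t)|_p$ on $[0,1]$. This function is the absolute value of an affine function, and it is at least $\eta m_p^{-4}$ at an endpoint. So
$$|h(t)|_p\ge\eta\,m_p^{-4}\,|t-t_p|\qquad(0\le t\le1).$$

Start with $I_0=[0,1]$ and all these pairs *live*. At step $\ell=0,1,\dots$ do the following.

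- Partition $I_\ell$ into four equal intervals, and choose the one whose points $t_p$ carry the least live mass.
- Retire each live pair whose $t_p$ is outside the chosen interval, and multiply its mass by $2^{\ell+1}$.
- Let $I_{\ell+1}$ be the middle half of the chosen interval.

The live mass at the start of step $\ell$ is at most $4^{-\ell}W$. Masses are at least $1$, so all pairs retire within $O(\log(W+2))$ steps. Take $t$ to be the midpoint of the last interval.

Since $I_\ell$ has length $8^{-\ell}$, a pair retired at step $\ell$ has $|t-t_p|\ge8^{-\ell}/16\ge2^{-4(\ell+1)}$. So (5) holds for $h(t)$ with the new masses. These sum to at most $\sum_{\ell\ge0}2^{\ell+1}4^{-\ell}W=4W$.

After $\lceil\log_2n\rceil$ rounds of pairing, one vector $h\in E$ remains and the total mass is at most $2n^4$. Thus $|h|_p\ge\eta':=\eta(2n^4)^{-4}$ for every pair. Each round costs $O(n^2\log n)$ operations.

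Set $\gamma=\eta'/(2n^2)$ and consider the points $z+(k/n^2)h$ for $k=0,\dots,n^2$. Each pair has a gap below $\gamma$ for at most one $k$, which binary search finds. There are fewer than $n^2$ pairs, so some $k$ works for all of them. ∎

**Proof of Theorem 5.** *Running time.* In step 1,
$$\max_{y\in z+E}(\pm y_j)=|z_j|+\sqrt{G_{jj}}>1.$$
So the call is $1$-deep, and all $0/1$ vectors satisfy its inequality. Steps 1 and 2 ensure the hypotheses of Lemma 4. In step 5 we have $\max_kq_k\ge M>0$, and
$$a\cdot c\ge\gamma\sum_kq_k\ge\gamma M>0,\qquad \|a\|_2\le2\sum_kq_k.\tag{6}$$
Since $c\in z+E$, this call is $(\gamma/2)$-deep.

By Lemma 2 there are $O(n\log n)$ calls, and hence $O(n\log n)$ iterations and records. Outside the routine, an iteration uses fewer than $n$ evaluations and $O(n^2\log^2n)$ operations. This gives the stated bounds.

*Invariant.* We claim that at all times,
$$g(U)\le\gamma M\quad\Longrightarrow\quad U\text{ is a union of clusters and }\mathbf 1_U\in P.\tag{7}$$
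This holds initially. It is preserved by step 1, by deletions, and by decreases of $M$.

For step 2, take $U$ with $g(U)\le\gamma M$. Both $\mathbf 1_U$ and $\mathbf 1_\emptyset=0$ lie in $P$, so $\mathbf 1_U\in2\rho E$ by Lemma 2(a). If the clusters of $i$ and $j$ are merged, then
$$|(\mathbf 1_U)_i-(\mathbf 1_U)_j|\le2\rho\sqrt{G_{ii}-2G_{ij}+G_{jj}}<1.$$
So $U$ remains a union of clusters.

For step 5, view $g$ as a submodular function on the set of clusters. With $q_0=q_m=0$, the entries $a_{i_k}=q_k-q_{k-1}$ form one of its greedy vectors, and all other entries of $a$ are zero. Since $U$ is a union of clusters, (2) and (6) give
$$a\cdot\mathbf 1_U\le g(U)\le\gamma M\le a\cdot c\le b.$$
This proves (7).

While $M=\infty$, (7) applies to every set and so excludes any merge. The first record therefore consists of singletons, and the output $\pi$ has no unresolved ties.

*Balance.* Let the record values be $M_1>\dots>M_L$. Fix $k<n$, put $i=\pi_k$ and $j=\pi_{k+1}$, and let $t$ be the last record in which $i$ and $j$ lie in different clusters.

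First, every $U$ separating $i$ and $j$ satisfies
$$g(U)\ge\gamma M_t.\tag{8}$$
This is trivial if $M_t=0$. Otherwise, $i$ and $j$ come to share a cluster while $M=M_t$: either before record $t+1$ is made, or because $t=L$ and the algorithm ends with one cluster. At that moment (7) gives (8).

Second, we bound $g(\pi[k])$. For $s\ge t$, let $K_s$ be the cluster of $i$ in record $s$, and let $A_s$ be the union of the clusters before it. Both $g(A_s)$ and $g(A_s\cup K_s)$ are at most $M_s\le M_t$. Define
$$X_t=A_t\cup K_t,\qquad X_s=A_s\cup\big((A_s\cup K_s)\cap X_{s-1}\big)\quad(t<s\le L).$$
Give each element the key formed by its cluster positions in records $L,L-1,\dots,t$. By construction, $X_L$ consists of the elements whose key is lexicographically at most that of $i$. Keys are nondecreasing along $\pi$, and $j$ has a strictly larger key than $i$. Hence $X_L=\pi[k]$.

By (1), $g(X_s)\le g(X_{s-1})+2M_t$, so $g(\pi[k])\le2LM_t$. Together with (8), this gives $g(\pi[k])\le(2L/\gamma)\,g(U)$. ∎

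## Appendix C. Supplement to Section 5

**Proof of Lemma 6.** Take any $y\in\mathbb R^J$, and write $\pi=\pi(y)$, $c=c(y)$ and $a=a(y)$. By (2), $a_k\le1$ for every $k\in J$. Hence
$$a\cdot\mathbf 1=2\sum_{k:\,a_k>0}a_k-\|a\|_1\le2d-\|a\|_1.\tag{9}$$
Also by (2),
$$a\cdot y=v^\pi\cdot c=\sum_{m<n}g(\pi[m])\,(c_{\pi_m}-c_{\pi_{m+1}}).$$
If $m\notin J$, then $\pi[m]=[m]$ and the term is zero. If $m\in J$, positions $m$ and $m+1$ lie in one block and the term is nonnegative.

Fix $k\in J$. The elements $k$ and $k+1$ lie in one block. Keep only the terms for which $\pi[m]$ separates them. By balance, each has $g(\pi[m])\ge p_k/\beta$. Their coordinate differences sum to $|c_k-c_{k+1}|=|y_k|/p_k$. Thus $a\cdot y\ge|y_k|/\beta$, and maximizing over $k$ gives
$$a\cdot y\ge\|y\|_\infty/\beta.\tag{10}$$

Now let $y=u+\theta\mathbf 1$. Then $\|y\|_\infty\ge(3d\beta-1)\theta\ge2d\beta\theta$. By (10), $a\cdot y\ge2d\theta>0$, so $a\ne0$. By (9),
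$$a\cdot u=a\cdot y-\theta\,a\cdot\mathbf 1\ge\theta\|a\|_1.\qquad∎$$

**Proof of Theorem 7.** The case $d=0$ is immediate, so let $d\ge1$.

*Termination.* The point $u$ of step 1 lies in $z+E$ and satisfies $|u_j|\ge\varepsilon/2$. This is clear when $|z_j|\ge1/2$. Otherwise the surviving initial inequality has slack at least $1/2$, so Lemma 2(b) gives $G_{jj}\ge\varepsilon/4$. Then
$$\|u-z\|_H^2=\frac{\varepsilon^2}{4G_{jj}}\le1,\qquad |u_j|=|z_j|+\frac\varepsilon2.$$
By Lemma 6, every call is $\varepsilon/(6d\beta)$-deep. Since $\beta\le n^{O(1)}$, Lemma 2 allows only $O(d\log n)$ calls. The loop therefore ends within that many iterations, with no initial inequality left.

*Exactness.* Each remaining normal $a_i$ comes from a stored order $\pi^i$. Normalize the positive coefficients of Lemma 2(c) to sum to one, and put $v=\sum_i\lambda_iv^{\pi^i}$.

For $k\in J$,
$$v([k])=p_k\sum_i\lambda_i(a_i)_k=0.$$
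For $k\in[n]\setminus J$, the set $[k]$ is a prefix of every $\pi^i$, so $v([k])=g([k])=0$. All prefix sums of $v$ vanish. Thus $v=0$, which means $\sum_i\lambda_ie^{\pi^i}=x$.

*Support and cost.* We have $O(d)$ vectors $a_i\in\mathbb R^d$. The standard Carathéodory reduction turns $\lambda$ into a basic nonnegative solution of
$$\sum_i\lambda_ia_i=0,\qquad \sum_i\lambda_i=1,$$
using $O(d)$ pivots of cost $O(d^2)$ each. This solution has at most $d+1\le n$ nonzero entries, and the exactness argument applies to it unchanged.

Outside the routine, each iteration uses at most $n$ evaluations and $O(n^2)$ operations. Adding the costs in Theorem 5 and Lemma 2 gives the stated bounds. Sampling from the stored list takes $O(n)$ operations.

*Sizes.* In both algorithms, the entries passed to $\mathrm{Cut}$ are $0$, $\pm1$, signed sums of $O(n)$ values of $g$, or such sums divided by a value of $g$. Their sizes do not depend on earlier iterates, so Lemma 2 bounds all numbers inside the routine. The coefficients in Lemma 4 are dyadic numbers with $O(\log n)$ bits.

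In the final reduction, each nonbasic weight is zero or has its original value, and the basic weights solve a linear system in these data. They also have polynomial size. ∎

## Appendix D. Supplement to Section 6

**Proof of Theorem 9.** Relabel so that $x_1\ge\dots\ge x_n$. We prove the following by induction on $n\ge1$.

> If $x$ is nonincreasing and $\sum_{i\le k}w_ix_i\le f([k])$ for all $k$, with equality at $k=n$, then $x$ is a convex combination of the extreme points of a list of at most $n$ orders, headed by the identity. Zero weights are allowed.

Let $e$ be the extreme point of the identity. If $x=e$, as is forced when $n=1$, we are done.

*Peeling.* Otherwise $x-e$ is nonzero and has $w$-weighted sum zero. It cannot be nonincreasing, since that would give $x_1>e_1$, violating the first prefix inequality. Therefore
$$\alpha=\min_{i:\,e_i>e_{i+1}}\frac{x_i-x_{i+1}}{e_i-e_{i+1}}$$
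is well defined and lies in $[0,1)$. Let $i$ attain the minimum.

The vector $x'=(x-\alpha e)/(1-\alpha)$ is nonincreasing and has $x'_i=x'_{i+1}$. It satisfies the prefix conditions, because $e$ meets all of them with equality.

*Fusing.* Replace $i$ and $i+1$ by one element of weight $w_i+w_{i+1}$, and restrict $f$ accordingly. Let $F$ be the linear map replacing coordinates $i,i+1$ by their $w$-weighted mean, and let $\Delta(y)=y_i-y_{i+1}$. A vector $y$ is determined by $Fy$ and $\Delta(y)$.

Each fused order has two lifts: $\pi^+$, with $i$ just before $i+1$, and $\pi^-$, with these two exchanged. The map $F$ sends both lifted extreme points to the fused one. Averaging adjacent entries preserves monotonicity, so the fused instance is ordered. Moreover,
$$\Delta(e^{\pi^+})\ge0\ge\Delta(e^{\pi^-}).\tag{11}$$

By induction, $Fx'$ is a combination over at most $n-1$ fused orders, headed by the identity. Hence $Fx=\alpha Fe+(1-\alpha)Fx'$ is a combination over the same list, in which the identity has weight at least $\alpha$.

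*Lifting.* However we divide the weight of each order between its two lifts, the resulting point has image $Fx$. By (11), using only $+$ lifts gives $\Delta\ge\alpha\Delta(e)=\Delta(x)$. Using only $-$ lifts gives $\Delta\le0\le\Delta(x)$.

Transfer weight continuously from $+$ to $-$, one order at a time, starting from the end of the list. Stop when $\Delta=\Delta(x)$. The resulting point is $x$. Keep both lifts of the order being processed at that moment, and the one lift in use for each other order. The list grows by at most one and is still headed by the identity. This completes the induction.

*Cost.* All peeling steps use only the $n$ values $f([k])$. Store each order as a linked list, with its prefix values and a pointer to each element. Computing both lifts of an order then takes two evaluations and $O(1)$ operations. Only one order is copied at each level. So each level costs $O(n)$ operations, and the number of evaluations is at most
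$$n+\sum_{m=2}^n2(m-1)=n^2.$$

*Sampling.* Unrolling the peeling steps gives a convex combination $x=\sum_j\alpha_jc^j$. Here $c^j$ is the extreme point of the identity after $j$ fusions, viewed as a vector in $\mathbb R^n$ that is constant on each fused group.

Draw $j$ with probability $\alpha_j$, and undo its fusions in reverse. At each step choose randomly between the two lifts so that $\Delta$ has mean zero, which (11) permits. Each step preserves the expected vector, so the final extreme point has mean $x$. This uses at most $n+2(n-1)$ evaluations.

It remains to compute the fusions and the $\alpha_j$ quickly. Regard peeling as subtracting the current $c^j$ from $x$ continuously, over a total time of one. Each gap between neighboring groups in the residual vector decreases at a rate equal to the corresponding gap of $c^j$. A fusion occurs when a gap with positive rate reaches zero before time one, and it changes the rates of only the two neighboring gaps. Keeping the vanishing times in a heap, with each gap updated only when its rate changes, gives all fusions and weights in $O(n\log n)$ operations. ∎
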